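# Limit Laws and Root-$n$ Estimation for Optimal Treatment Initiation Regimes Based on Restricted Mean Residual Lifetime

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit of a treatment can depend on when it is started, and the best time can differ between patients. Chen et al. (2021) estimate an individualized initiation regime by maximizing a kernel estimator of restricted mean residual lifetime. They state a normal limit for the coefficients and a weighted chi-squared limit for the value. We show that both statistics in fact tend to zero under the stated normalizations, and we find the faster true rates and the limit laws. There are three cases, separated by the bandwidth order $n^{-1/5}$. The limit of the estimated value is normal, the maximum of a Gaussian field with parabolic drift, or Gumbel. We then propose an estimator that averages over time windows of fixed width. In a hazard model with unknown shape and unknown link, it estimates every coefficient of a nonconstant optimal regime at rate $n^{-1/2}$, without estimating the assignment or censoring distribution.

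## 1. Introduction

For adjuvant cancer therapy or antiretroviral therapy, a physician must choose a starting time from an interval. Chen et al. (2021) formulated this choice as the maximization of restricted mean residual lifetime over a parametric class of regimes. Their kernel estimator uses a bandwidth vector $h_1$ for the $p$ covariates and a bandwidth $h$ for the initiation time. Write $|h_1|$ for the product of the entries of $h_1$. Their Theorem 2 states that the coefficients are asymptotically normal with normalization $(n|h_1|h^3)^{1/2}$, which is $o(n^{1/(p+5)})$ under their bandwidth condition. Their Theorem 3 states a weighted chi-squared limit for the value with normalization $n|h_1|h^3$.

Our aim is to determine how accurate this estimator really is, and then to improve on it. The first difficulty is that integration over the covariates changes the order of the noise. Lemma 3 in the supplement of Chen et al. (2021) replaces the double integral of a covariance that vanishes off the diagonal by an integral along the diagonal. That double integral is zero, so a different normalization is needed. The second difficulty is that the Hessian of the criterion is not consistent when $nh^5$ is bounded. The third is that estimators based on local smoothing at a maximum are slow: with three derivatives, the classical optimal rate for a mode is $n^{-2/7}$ (Romano, 1988).

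Several lines of work are related. Zhu et al. (2020) introduced the kernel criterion for dose finding and stated the same normalization. Chen, Zeng and Kosorok (2016) and Kallus and Zhou (2018) bounded the regret of continuous treatment rules. The variance reduction from integrating a kernel regression is the partial means principle of Newey (1994), which Flores (2007) used to obtain normal limits for the best constant dose and its value. Population dose-response curves are also studied by Kennedy et al. (2017) and Kim and Wang (2026), and under a censored treatment by Wu and Cui (2026). For density estimators, the role of the bandwidth $n^{-1/5}$ in creating spurious modes is known (Mammen, Marron and Fisher, 1992; Hall, Minnotte and Zhang, 2004). Gumbel limits for kernel estimators go back to Bickel and Rosenblatt (1973), and Daley and Hall (1984) studied maxima with a trend.

We make two contributions. First, with no model for the outcome, we obtain the joint limit law of the coefficient and value estimators of Chen et al. (2021) in all three bandwidth cases. The normalizations do not involve $|h_1|$. Suitable bandwidths give the rate $n^{-2/7}$ for $p\le3$, and $n^{-2/(p+3)+\epsilon}$ for $p\ge4$. Second, under an extension of the hazard model that motivates their value function, we construct an asymptotically normal estimator with rate $n^{-1/2}$ and regret of order $n^{-1}$. It builds on the fixed window of Chernoff (1964) and on the fact that shifts between curves of a common shape can be estimated at the parametric rate (Härdle and Marron, 1990). Here the curves agree only up to unknown monotone transformations, and we recover the positions of their maxima as well as their relative shifts.

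Section 2 defines the estimators, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Methodology

### 2.1 Definitions

Let $X\in\mathcal X\subset\mathbb R^p$ be the covariates, $A^*\in[0,a_0]$ the assigned initiation time, $T$ the event time and $C\le\tau$ the censoring time, where $\tau>a_0$. For $n$ independent patients we observe $X$, $\tilde T=\min(T,C)$ and $I(T\le C)$. We observe $A^*$ only if $A^*\le\tilde T$. Put $R=I(\tilde T\ge a_0)$. When $R=1$ the initiation time is observed, and we write it as $A$.

Let $T^*(a)$ be the potential event time. Throughout, $T=T^*(A^*)$, the potential times are independent of $A^*$ given $X$, and $C\perp(T,A^*)\mid X$. Censoring is called *independent* if $C\perp(T,A^*,X)$. Define
$$
m(a,x)=\int_{a_0}^\tau \mathrm{pr}\{T^*(a)\ge t\mid T^*(a)\ge a_0,X=x\}\,dt .
$$
The regimes are $d_\beta(x)=\phi(\tilde x^T\beta)$, where $\tilde x=(1,x^T)^T$, $\phi:\mathbb R\to(0,a_0)$, and $\beta$ lies in a compact set $\mathcal B\subset\mathbb R^k$ with $k=p+1$. The value of $d_\beta$ is $M(\beta)=E\,m\{d_\beta(X),X\}$. Its maximizer is $\beta_0=(\beta_{00},\dots,\beta_{0p})^T$, and $V_0=M(\beta_0)$.

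### 2.2 An example

Write $d_0=d_{\beta_0}$. Suppose that on $[a_0,\tau]$ the hazard of $T^*(a)$ given $X=x$ is
$$
\ell\big[t,x,Q\{a-d_0(x)\}\big], \tag{1}
$$
where $\ell$ is unknown and increasing in its last argument, and $Q$ is unknown with its minimum at zero. Then $d_0(x)$ maximizes $m(\cdot,x)$. The example of Chen et al. (2021) is the case $\ell(t,x,y)=\lambda_0(t)\exp\{\mu_0(x)+yH_0(x)\}$, and all three hazards in their simulations have this form. Model (1) does not require proportional hazards and leaves the hazard before $a_0$ unspecified. We use it only in Theorem 2.

### 2.3 Estimation procedure

Under independent censoring, let $S_C(t)=\mathrm{pr}(C\ge t)$ and $Y=\int_{a_0}^{\tilde T}S_C(a_0)/S_C(t)\,dt$. Then $E(Y\mid R=1,A=a,X=x)=m(a,x)$. Define $\hat Y$ by substituting the Kaplan–Meier estimator for $S_C$.

For an increasing transformation $g$ on $(0,a_0)$, put $Z=g(A)$, $\psi=g\circ\phi$ and $\eta_\beta(x)=\psi(\tilde x^T\beta)$. Let $K_h(\cdot)=K(\cdot/h)/h$, let $K_{h_1}$ be the product kernel with bandwidths $h_{11},\dots,h_{1p}$, and let $\hat f(x)=n^{-1}\sum_iK_{h_1}(X_i-x)$. The criterion of Chen et al. (2021) is
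$$
M_n(\beta)=\int_{\mathbb R^p}\frac{\sum_iR_i\hat Y_iK_{h_1}(X_i-x)K_h\{Z_i-\eta_\beta(x)\}}{\sum_iR_iK_{h_1}(X_i-x)K_h\{Z_i-\eta_\beta(x)\}}\,\hat f(x)\,dx .
$$
Let $\hat\beta$ maximize $M_n$ over $\mathcal B$, and let $\hat V=M_n(\hat\beta)$.

### 2.4 Optimal regime by window averaging

Under (1), the best time window of a given width is centred at $d_0(x)$ plus an offset that is the same for all patients. If this offset is fitted, a window of fixed width causes no bias. We use this property as follows. Fix $0<w_0<w_1$, and let $s$ be the smoothness index in Condition C8 below.

1. Divide $[0,a_0]\times\mathcal X$ into $J^k$ congruent cells, $J$ along each axis, where $J=\lceil n^{\kappa}\rceil$ and $1/(2s)<\kappa<1/k$. In each cell, regress $\tilde T-a_0$ on polynomials in $(A,X)$ of degree less than $s$, by least squares among patients with $R=1$. Call the fit $\check m$. Set it to zero in cells with singular design and for $a\notin[0,a_0]$.

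2. Let $\tilde m(a,x)=\int K^*_b(a-a')\check m(a',x)\,da'$ with $b=n^{-1/5}$. Here $K^*$ is a symmetric $C^2$ kernel supported on $[-1,1]$, with $\int K^*=1$ and $\int v^2K^*(v)\,dv=0$.

3. For $w\in[w_0,w_1]$, let $\tilde\theta(w)=\{\tilde\beta(w),\tilde\alpha(w)\}$ be a measurable maximizer, over $\theta=(\beta,\alpha)\in\mathcal B\times[-w_1,w_1]$, of
$$
\Gamma_n(\theta,w)=\int_{\mathcal X}\int_{-w}^{w}\tilde m\{d_\beta(x)+\alpha+v,x\}\,dv\,dx .
$$

4. Report $\tilde\beta=(w_1-w_0)^{-1}\int_{w_0}^{w_1}\tilde\beta(w)\,dw$.

*Remark 1.* The response in step 1 carries no censoring weight. Under (1), censoring changes the height of the regression curve in $a$ but not its family of level sets.

## 3. Asymptotic properties

Let $S_T(t;a,x)=\mathrm{pr}(T\ge t\mid A^*=a,X=x)$, and put
$$
N=n|h_1|h,\qquad \lambda=(nh^5)^{1/2},\qquad \delta_n=h^2+(nh^3)^{-1/2}.
$$
For the kernel estimator we assume the following.

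- **C1.** The maximizer $\beta_0$ is unique and interior to $\mathcal B$, and $H=-\nabla^2M(\beta_0)$ is positive definite.
- **C2.** $\mathcal X=[0,1]^p$ and $T$ is continuously distributed. The density $f$ of $X$, the conditional density $f(a\mid x)$ of $A^*$, and $\mathrm{pr}(\tilde T\ge\tau\mid A^*=a,X=x)$ are bounded away from zero and infinity.
- **C3.** Censoring is independent. The functions $S_T$ and $f(a\mid x)$ have continuous derivatives in $(a,x)$ up to order three, bounded uniformly in $(t,a,x)$. The functions $\phi$ and $g$ are $C^4$ with positive first derivatives. The variance of $Y$ given $(R=1,A,X)$ is bounded away from zero.
- **C4.** $K$ is the standard normal density.
- **C5.** For some $\epsilon>0$ and $\rho_1,\dots,\rho_p\ge0$, and for large $n$, we have $h\le n^{-\epsilon}$, $h_{1l}/h=\rho_l+O(n^{-\epsilon})$ and $N\min(1,\delta_n)\ge n^\epsilon$.

Condition C3 asks for the same number of derivatives of $S_T$ and the design density as Chen et al. (2021), and C4 is the kernel they implement. Condition C2 adds a bounded support and explicit positivity. The last requirement in C5 holds if $Nh^2\ge n^\epsilon$, which is their lower bandwidth restriction with a polynomial margin. We do not need their upper restriction, which implies $Nh^4\to0$.

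Let $q(z,x)=\partial_z\,\mathrm{pr}(R=1,Z\le z\mid X=x)$ and $\sigma^2(z,x)=\mathrm{var}(Y\mid R=1,Z=z,X=x)$. Put $\dot\psi_0(x)=\psi'(\tilde x^T\beta_0)$ and $\varsigma(x)^2=1+\dot\psi_0(x)^2\sum_{l=1}^p\rho_l^2\beta_{0l}^2$. Let $G$ be the smooth centred stationary Gaussian field on $\mathbb R^k$ with covariance
$$
r(t)=E\left[\frac{(\sigma^2/q)\{\eta_{\beta_0}(X),X\}}{2\sqrt\pi\,\varsigma(X)}\exp\left\{-\frac{\dot\psi_0(X)^2(\tilde X^Tt)^2}{4\varsigma(X)^2}\right\}\right]. \tag{2}
$$
Write $\sigma_0^2=r(0)$ and $\Lambda=-\nabla^2r(0)$. The matrix $\Lambda$ is positive definite.

**Theorem 1.** *Under C1–C5 there are deterministic $\beta_h=\beta_0+O(h^2)$ and $V_h=V_0+O(h^2)$ such that the following hold.*

*(i) If $\lambda\to\infty$, then*
$$
\hat\beta=\beta_h+(nh^3)^{-1/2}U_n+o_P(h^2),\qquad \hat V=V_h+(nh)^{-1/2}U_n'+o_P(h^3),
$$
*where $(U_n,U'_n)$ converges in law to independent $N(0,H^{-1}\Lambda H^{-1})$ and $N(0,\sigma_0^2)$ variables.*

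*(ii) If $\lambda\to\lambda_*\in(0,\infty)$, then $\{h^{-1}(\hat\beta-\beta_0),\,(nh)^{1/2}(\hat V-V_h)\}$ converges in law to the location and height of the unique maximum of $G(t)-\lambda_*t^THt/2$.*

*(iii) If $\lambda\to0$, let $u$ be the largest root of*
$$
u^{k/2-1}e^{-u^2/2}=(2\pi\det H/\det\Lambda)^{1/2}(\sigma_0\lambda)^{k/2}, \tag{3}
$$
*so that $u^2\sim k\log(1/\lambda)$. Then*
$$
(u/\sigma_0)^{1/2}(nh)^{1/4}(\hat\beta-\beta_0)\quad\text{and}\quad u\{(nh)^{1/2}(\hat V-V_0)/\sigma_0-u\}
$$
*converge jointly to independent variables. The first is $N(0,H^{-1})$, and the second has the Gumbel distribution function $\exp(-e^{-y})$.*

The proof shows that the rescaled criterion behaves like $G(t)-\lambda t^THt/2$. A Taylor expansion of its maximum gives $G(0)$ plus a weighted chi-squared term of order $1/\lambda$. That term could dominate only when $\lambda\to0$, but then the criterion has many local maxima and the expansion fails. The order $h\asymp n^{-1/5}$, used with one continuous covariate in the numerical work of Chen et al. (2021), belongs to case (ii).

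**Corollary 1.** *Assume C1–C5.*

*(a) We have $\hat\beta-\beta_0=O_P(\delta_n)$ and $\hat V-V_0=O_P[h^2+\{\log n/(nh)\}^{1/2}]$.*

*(b) If $Nh^4\to0$, then $(n|h_1|h^3)^{1/2}(\hat\beta-\beta_0)$ and $n|h_1|h^3(\hat V-V_0)$ tend to zero in probability.*

*(c) Suppose $nh^7\to0$, and compute $\hat\beta$ on each of $B$ disjoint subsamples of size $\lfloor n/B\rfloor$, with $B$ fixed. The range of the $B$ estimates of any coefficient covers its true value with probability tending to $1-2^{1-B}$.*

Part (b) shows that the nondegenerate limits in Theorems 2 and 3 of Chen et al. (2021) do not hold as stated. For instance, $p=1$ and $h_1=h=n^{-1/5}$ satisfy their bandwidth condition and ours. The rates quoted in the Introduction follow from (a) with all bandwidths equal to $n^{-1/7}$ for $p\le3$, and to $n^{-1/(p+3)+\epsilon/2}$ for $p\ge4$. Part (c) applies the construction of Kuchibhotla, Balakrishnan and Wasserman (2024), and is valid in all three cases of Theorem 1.

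For the window estimator we use C2 and the following conditions.

- **C6.** Model (1) holds, with $\ell$ and $\partial_y\ell$ continuous and positive. The link $\phi$ is $a_0$ times the logistic or normal distribution function. The point $\beta_0$ is interior to $\mathcal B$, and $d_0$ is not constant.
- **C7.** $Q\in C^1[-a_0,a_0]$, $vQ'(v)>0$ for $0<|v|\le2w_1$, and $Q(v)\ge\min\{Q(-2w_1),Q(2w_1)\}$ for $|v|>2w_1$. Also $2w_1<d_0(x)<a_0-2w_1$ on $\mathcal X$.
- **C8.** The function $m^\circ(a,x)=E(\tilde T-a_0\mid R=1,A=a,X=x)$ is $C^s$ on $[0,a_0]\times\mathcal X$, for an integer $s\ge3$ with $2s>p+1$.

Condition C7 holds for all small $w_1$ if $Q$ is $C^2$ with a unique minimum at zero and $Q''(0)>0$. Symmetry of $Q$ is not required. Three derivatives suffice in C8 when $p\le4$. The densities of $X$ and $A^*$ need not be continuous, and censoring may depend on $X$.

**Theorem 2.** *Under C2 and C6–C8,*
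$$
n^{1/2}(\tilde\beta-\beta_0)\rightsquigarrow N(0,\Omega),
$$
*with the positive definite matrix $\Omega$ given in (11). If $M$ is $C^2$ near $\beta_0$, then $n\{V_0-M(\tilde\beta)\}\rightsquigarrow\frac12\sum_{l=1}^ke_l\chi^2_{1,l}$. Here the $e_l$ are the eigenvalues of $H\Omega$ and the $\chi^2_{1,l}$ are independent chi-squared variables with one degree of freedom.*

*Remark 2.* The two estimators can be combined. Report $\tilde\beta$ if $|\tilde\beta-\hat\beta|\le\delta_n\log n$, and $\hat\beta$ otherwise. Under C1–C5 the error is $O_P(\delta_n\log n)$, whether or not (1) holds. If C6–C8 also hold, the result equals $\tilde\beta$ with probability tending to one.

## 4. Discussion

Kernel value search for initiation regimes is more accurate than previously stated, but its limit law changes at the bandwidth used in practice. When patients share a common ordering of early and late starts, as in (1), observations away from the optimum are informative and the parametric rate is attainable.

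All limits here are for a fixed distribution. Theorem 1 does not cover unbounded covariates, other kernels, or covariate bandwidths of larger order than $h$. Theorem 2 separates the intercept from the window offset through the curvature of the link, so its variance can be large when $d_0$ is nearly constant. We do not claim that $\Omega$ is the efficiency bound, and we have not studied finite-sample performance.

## Appendix: Proofs for the Asymptotic Properties

### A1. Proofs of the theorems

#### Notation and lemmas

In bounds, $c$ and $C$ denote positive constants that may change. The symbols $\tilde O$ and $\tilde O_P$ suppress powers of $\log n$. *Negligible* means smaller than every power of $1/n$. We write $\mathbb P_n$ for the empirical mean and $\partial^j$ for any derivative of order $j$. We use four standard tools.

**(T1)** Let $\varphi_\vartheta$ be indexed by a bounded Euclidean set, with Lipschitz constant in $\vartheta$ polynomial in $n$. Suppose $|\varphi_\vartheta|=\tilde O(b_n/\varpi)$ and $E|\varphi_\vartheta|=\tilde O(b_n)$, where $b_n\ge n^{-C}$ and $1/n\le\varpi\le1$. Bernstein's inequality on a polynomial grid gives $\sup_\vartheta|(\mathbb P_n-E)\varphi_\vartheta|=\tilde O_P\{b_n(n\varpi)^{-1/2}\}$.

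**(T2)** Take $n$ i.i.d. centred vectors in $\mathbb R^d$ with entries bounded by $B_n\ge1$ and variances in $[c,C]$. The distribution function of their normalized sum is uniformly within $C\{B_n^2\log^7(dn)/n\}^{1/6}$ of that of the Gaussian vector with the same covariance (Chernozhukov et al., 2017, Proposition 2.1).

**(T3)** Take two centred Gaussian vectors in $\mathbb R^d$ with variances at least $c$ and covariances differing entrywise by at most $\Delta$. Their distribution functions are uniformly within $C\Delta^{1/2}\log d$ (Chernozhukov et al., 2022, Proposition 2.1).

**(T4)** Let $\bar G$ be a smooth centred stationary Gaussian field on $\mathbb R^k$. Suppose its covariance is $1-t^T\bar\Lambda t/2+o(|t|^2)$ at zero with $\bar\Lambda$ positive definite, is less than one elsewhere, and is $o(1/\log|t|)$ at infinity. Put
$$
\Psi(v)=(2\pi)^{-(k+1)/2}(\det\bar\Lambda)^{1/2}v^{k-1}e^{-v^2/2}.
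$$
As $v\to\infty$, $\mathrm{pr}(\max_{[0,1]^k}\bar G>v)\sim\Psi(v)$. If also $l^k\Psi(v)\to\vartheta\in(0,\infty)$, then $\mathrm{pr}(\max_{[0,l]^k}\bar G\le v)\to e^{-\vartheta}$ (Piterbarg, 1996).

Let $\mathcal X_n=\prod_l[-h_{1l}\log n,\,1+h_{1l}\log n]$. For $x\in\mathcal X_n$ and $\beta$ in a fixed ball containing $\mathcal B$ in its interior, $\eta_\beta(x)$ stays in a compact interval $\mathcal I$ inside the range of $g$. The bounds used for Theorem 1 are uniform over these $x$ and $\beta$ and over $z\in\mathcal I$.

Put $\mu(z,x)=m\{g^{-1}(z),x\}$ and $\varepsilon=Y-\mu(Z,X)$. The first two conditional moments of $Y$ are integrals of $S_T(t;a,x)/S_T(a_0;a,x)$ against bounded functions of $t$. Hence $q$, $\mu$ and $\sigma^2$ have three bounded derivatives for $z$ near $\mathcal I$.

With convolution in $z$, define $q_h=K_h*q$ and $\nu_h=\{K_h*(q\mu)\}/q_h$. Put $f_h=E\hat f$ and $\pi_x(x')=K_{h_1}(x'-x)/f_h(x)$. Then $E_x\varphi(X)=E\{\pi_x(X)\varphi(X)\}$ is expectation under a probability measure. Define
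$$
S(z,x)=E_xq_h(z,X),\qquad \mu_h(z,x)=\frac{E_x(q_h\nu_h)(z,X)}{S(z,x)},\qquad M_h(\beta)=\int_{\mathcal X_n}\mu_h\{\eta_\beta(x),x\}f_h(x)\,dx .
$$
We have $S\ge c$, and $S$ and $\mu_h$ have three bounded $z$-derivatives.

Let $\beta_h$ maximize $M_h$ on $\mathcal B$, and put $V_h=M_h(\beta_h)$ and $\mathcal T_n=(\mathcal B-\beta_h)/h$. Finally, define
$$
\omega_\beta(z,x')=\int_{\mathcal X_n}\frac{K_{h_1}(x'-x)K_h\{z-\eta_\beta(x)\}}{S\{\eta_\beta(x),x\}}\,dx,
$$
$$
G_n(t)=(nh)^{1/2}\,\mathbb P_n\{R\varepsilon\,\omega_{\beta_h+ht}(Z,X)\},\qquad D_n(t)=h^{-2}\{V_h-M_h(\beta_h+ht)\}.
$$
The following lemmas assume C1–C5 and are proved in Section A2.

**Lemma 1.** *We have $\beta_h-\beta_0=O(h^2)$ and $V_h-V_0=O(h^2)$. For large $n$, $\nabla D_n(0)=0$, and on $\mathcal T_n$ we have $D_n(t)\ge c|t|^2$ and $\nabla^2D_n(t)=H+O(h+h|t|)$.*

**Lemma 2.** *Uniformly on $\mathcal T_n$, and up to a term negligible in probability,*
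$$
(nh)^{1/2}\{M_n(\beta_h+ht)-V_h\}=G_n(t)-\lambda D_n(t)+r_n(t), \tag{4}
$$
*where $\sup|\partial^jr_n|=O_P\{n^{-c}(1+\lambda h)\}$ for $j\le2$.*

**Lemma 3.** *(a) Both $\sup_{\mathcal T_n}|G_n(t)|/(1+|t|)$ and $\sup_{|t|\le1}|\nabla^2G_n|$ are $O_P(1)$. Also $\sup_{\mathcal T_n}(|G_n|+|\nabla G_n|)=O_P(\log^{1/2}n)$.*

*(b) For each $c_1>0$ there is $c>0$ such that $\mathrm{cov}\{G_n(t),G_n(t')\}=r(t-t')+O(n^{-c})$, uniformly over $h|t|,h|t'|\le n^{-c_1}$.*

*(c) $G_n\rightsquigarrow G$ in $C^1$ on every closed ball.*

**Lemma 4.** *Let $\lambda\to0$, $L=\{\sigma_0/(u\lambda)\}^{1/2}$ and $\nu=N(0,H^{-1})$. For $F\subset\mathbb R^k$ put*
$$
\mathcal M(F)=\sup_{z\in F}\big[u\{G(Lz)/\sigma_0-u\}-z^THz/2\big].
$$
*For any translated orthant $F$, the variables $\mathcal M(F)-\log\nu(F)$ and $\mathcal M(F^c)-\log\nu(F^c)$ converge jointly to independent standard Gumbel variables. The same is true if both suprema are restricted to a ball about zero whose radius tends to infinity.*

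#### Proof of Theorem 1

Let $\hat t=(\hat\beta-\beta_h)/h$. Comparing (4) at $\hat t$ and at $0$, Lemmas 1–3 give
$$
c\lambda|\hat t|^2\le O_P(1)(1+|\hat t|)+o_P(1+\lambda h). \tag{5}
$$

*Case (i).* By (5), $\hat t=o_P(1)$. Let $F_n$ be the right side of (4). Uniformly on the unit ball, $\nabla^2F_n=-\lambda\{H+o_P(1)\}$. Also
$$
\nabla F_n(0)=\nabla G_n(0)+o_P(1+\lambda h)=o_P(\lambda).
$$
With probability tending to one, $F_n$ is therefore strongly concave on the ball and has an interior maximizer. Since $\hat t$ maximizes $F_n$ up to a negligible error, its distance from that maximizer is negligible. Taylor expansion gives
$$
\lambda\hat t=H^{-1}\nabla G_n(0)+o_P(1+\lambda h),
$$
$$
F_n(\hat t)=F_n(0)+O_P\{(1+\lambda h)^2/\lambda\}=G_n(0)+o_P(1+\lambda h).
$$
Now $\lambda\hat t=(nh^3)^{1/2}(\hat\beta-\beta_h)$ and $\lambda h=(nh^3)^{1/2}h^2=(nh)^{1/2}h^3$. By stationarity, $\nabla G(0)\sim N(0,\Lambda)$ is independent of $G(0)$. Lemma 3(c) completes this case.

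*Case (ii).* By (5), $\hat t=O_P(1)$. The process (4) converges in law, uniformly on compact sets, to $G(t)-\lambda_*t^THt/2$. This continuous Gaussian process tends to $-\infty$ at infinity, and its increments have positive variance. Its maximizer is therefore almost surely unique (Kim and Pollard, 1990, Lemma 2.6). The argmax continuous mapping theorem gives joint convergence of location and height. Finally, $(\beta_h-\beta_0)/h\to0$.

*Case (iii).* Lemmas 1–3 give $\lambda|\hat t|^2=O_P(\log^{1/2}n)$. With probability tending to one, $\hat t$ thus lies in the ball $\mathcal U_n$ about zero of radius $\lambda^{-1/2}\log n$. This radius is at most polynomial in $n$, and $u=O(\log^{1/2}n)$. On $\mathcal U_n$ we have $h|t|\le(nh)^{-1/4}\log n\le n^{-c}$. Lemmas 1 and 2 give, uniformly on $\mathcal U_n$,
$$
u\left[\frac{(nh)^{1/2}\{M_n(\beta_h+ht)-V_h\}}{\sigma_0}-u\right]=u\left\{\frac{G_n(t)}{\sigma_0}-u\right\}-\frac{t^THt}{2L^2}+o_P(1). \tag{6}
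$$

Fix a translated orthant $F$, and consider the suprema of (6) over $\mathcal U_n\cap LF$ and $\mathcal U_n\setminus LF$. The gradients of $G_n$ and $G$ are $O_P(\log^{1/2}n)$ on $\mathcal U_n$. Replacing the two sets by $n^{-1}$-nets of polynomial size therefore changes the suprema by $o_P(1)$, for either field.

On the nets, apply (T2) with $B_n=Ch^{-1/2}$, as permitted by (13) below. Then apply (T3) and Lemma 3(b). The joint distribution function of the two maxima changes by $o(1)$ when $G_n$ is replaced by $G$.

The radius of $\mathcal U_n/L$ diverges. By Lemma 4, the two suprema converge to $\mathcal E_1+\log\nu(F)$ and $\mathcal E_2+\log\nu(F^c)$, with $\mathcal E_1,\mathcal E_2$ independent standard Gumbel variables. The probability that the first exceeds the second and is at most $y$ equals $\nu(F)\exp(-e^{-y})$. This identifies the joint limit of $\hat t/L$ and the maximum of (6).

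We have $hL=(\sigma_0/u)^{1/2}(nh)^{-1/4}$. Since $h^2/(hL)\to0$ and $u(nh)^{1/2}h^2=u\lambda\to0$, we may replace $(\beta_h,V_h)$ by $(\beta_0,V_0)$. ∎

#### Proof of Corollary 1

It suffices to consider subsequences on which $\lambda$ converges in $[0,\infty]$. Part (a) follows from Theorem 1, because $h=\lambda(nh^3)^{-1/2}$ and $(nh)^{-1/4}=\lambda^{1/2}(nh^3)^{-1/2}$.

Part (b) follows from (a) and the identities
$$
(Nh^2)^{1/2}\delta_n=(Nh^6)^{1/2}+|h_1|^{1/2},\qquad Nh^2(nh)^{-1/2}=(Nh^4|h_1|)^{1/2}.
$$

For (c), independence of the subsamples reduces the claim to showing that the limit of each normalized coordinate of $\hat\beta-\beta_0$ is symmetric and has no atom at zero. This is clear in case (iii), and in case (i) when $nh^7\to0$. In case (ii), symmetry holds because $G(-\cdot)$ has the law of $G$. A $C^1$ random field from $\mathbb R^{k-1}$ to $\mathbb R^k$ with bounded marginal densities almost surely has no zero (Azaïs and Wschebor, 2009, Proposition 6.11). Applying this to $\nabla G(t)-\lambda_*Ht$ on a coordinate hyperplane excludes the atom. ∎

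#### Proof of Theorem 2

*Step 1: the population windows.* By (1) and conditional independence of censoring, $m^\circ(a,x)=F[x,Q\{a-d_0(x)\}]$, where
$$
F(x,y)=\int_{a_0}^\tau\exp\Big\{-\int_{a_0}^t\ell(v,x,y)\,dv\Big\}\,\mathrm{pr}(C\ge t\mid C\ge a_0,X=x)\,dt .
$$
Conditions C2 and C6 give $F>0$ and $-C\le\partial_yF\le-c$ on the range of $Q$.

By C7, the map $\alpha\mapsto Q(\alpha+w)-Q(\alpha-w)$ changes sign on $[-w,w]$ and has positive derivative there. It has a unique zero $\alpha(w)\in(-w,w)$, which is $C^1$ in $w$. With $Q'_\pm=Q'\{\alpha(w)\pm w\}$, we have $Q'_-<0<Q'_+$ and
$$
\alpha'(w)=-\frac{Q'_++Q'_-}{Q'_+-Q'_-},\qquad\text{so that}\qquad \sup_w|\alpha'(w)|<1. \tag{7}
$$

Put $a_\pm(w,x)=d_0(x)+\alpha(w)\pm w$. These points stay in a compact subset of $(0,a_0)$. Extend $m^\circ$ by zero outside $[0,a_0]$. By C7, $m^\circ(\cdot,x)$ takes the same value at $a_-$ and $a_+$, is strictly larger between them, and is strictly smaller outside. Hence $[a_-,a_+]$ uniquely maximizes the integral of $m^\circ(\cdot,x)$ among intervals of length $2w$.

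Define $\Gamma$ as $\Gamma_n$ with $m^\circ$ in place of $\tilde m$. Then $\theta(w)=\{\beta_0,\alpha(w)\}$ maximizes $\Gamma(\cdot,w)$, and every maximizer satisfies $d_\beta+\alpha=d_0+\alpha(w)$ on $\mathcal X$. By analyticity this identity extends to $\mathbb R^p$. There $d_0$ has range $(0,a_0)$ and $d_\beta$ takes values in $(0,a_0)$. This forces $\alpha=\alpha(w)$, and then $\beta=\beta_0$. The maximizer is therefore unique.

Let $\zeta(x)=\{\phi'(\tilde x^T\beta_0)\tilde x^T,1\}^T$. Since $m^\circ(a_+,x)=m^\circ(a_-,x)$,
$$
D(w):=-\nabla_\theta^2\Gamma\{\theta(w),w\}=\int_{\mathcal X}\zeta\zeta^T\{\partial_am^\circ(a_-,x)-\partial_am^\circ(a_+,x)\}\,dx .
$$
The factor in braces is at least $c$. The components of $\zeta$ are linearly independent. Indeed, a relation $\phi'(\tilde x^T\beta_0)\tilde x^Tv+v'=0$ on $\mathcal X$ extends to $\mathbb R^p$. Sending $x$ to infinity along the slope vector of $\beta_0$ gives $v'=0$, and then $v=0$. Thus $D(w)$ is positive definite, uniformly in $w$.

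*Step 2: the regression fit.* Let $q^\circ$ be the joint subdensity of $(A,X)$ on $\{R=1\}$, so that $c\le q^\circ\le C$. Put $\varepsilon^\circ=\tilde T-a_0-m^\circ(A,X)$.

For each cell, let $P$ be a Lebesgue-orthonormal basis of the polynomials used, extended by zero outside the cell. Then $|P|^2\le CJ^k$. The matrices $\Sigma=E(RPP^T)$ have eigenvalues in $[c,C]$. Since $J^k\log n/n\to0$, Bernstein's inequality shows that $\hat\Sigma=\mathbb P_n(RPP^T)$ satisfies $\max_{\text{cells}}|\hat\Sigma-\Sigma|=o_P(1)$. We work on the event that every $\hat\Sigma$ has eigenvalues in $[c/2,2C]$. Since constants are in the span of $P$, each cell then contains $O(nJ^{-k})$ patients with $R=1$.

Write $\check m-m^\circ=\mathsf b_n+\mathsf e_n$, where $\mathsf e_n=P^T\hat\Sigma^{-1}\mathbb P_n(RP\varepsilon^\circ)$ on each cell. Least squares reproduces Taylor polynomials, so C8 gives $\|\mathsf b_n\|_\infty\le CJ^{-s}=o(n^{-1/2})$.

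For $\chi\in L^2$, define $\hat\Pi\chi=P^T\hat\Sigma^{-1}\iint P\chi$ on each cell. By Bessel's inequality,
$$
\iint\chi\,\mathsf e_n=\mathbb P_n(R\varepsilon^\circ\hat\Pi\chi),\qquad \mathbb P_n\{R(\hat\Pi\chi)^2\}\le C\|\chi\|_2^2. \tag{8}
$$
Given the design $(R_i,R_iA_i,X_i)_{i\le n}$, the variables $R_i\varepsilon_i^\circ$ are independent, centred and bounded. So $\iint\chi\,\mathsf e_n$ is conditionally sub-Gaussian with variance proxy $C\|\chi\|_2^2/n$. Taking the basis functions as $\chi$ gives $\|\mathsf e_n\|_2^2=O_P(J^k/n)=o_P(1)$.

*Step 3: expansion for each window.* Step 2 gives $\sup_{\theta,w}|\Gamma_n-\Gamma|\le\|\tilde m-m^\circ\|_1=o_P(1)$. Uniqueness, continuity and compactness then give $\sup_w|\tilde\theta(w)-\theta(w)|=o_P(1)$.

In a fixed small neighbourhood of the curve $\theta(w)$, the window endpoints stay away from $0$ and $a_0$. There the gradient and Hessian of $\Gamma_n-\Gamma$ are finite sums of terms
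$$
\int_{\mathcal X}v_\beta(x)\,\partial_a^j(\tilde m-m^\circ)\{d_\beta(x)+\alpha\pm w,x\}\,dx
$$
with smooth bounded $v_\beta$. Here $j=0$ for the gradient and $j\le1$ for the Hessian.

The smoothing bias of such a term is $O(b^{3-j})$, and $\mathsf b_n$ contributes $O(b^{-j}J^{-s})$. The contribution of $\mathsf e_n$ has the form (8) with $\|\chi\|_2^2\le Cb^{-1-2j}$. A union bound on a polynomial grid makes it $\tilde O_P\{(nb^{1+2j})^{-1/2}\}$, uniformly in $(\theta,w)$. Since $b=n^{-1/5}$,
$$
\nabla_\theta(\Gamma_n-\Gamma)=\tilde O_P(n^{-2/5}),\qquad \nabla_\theta^2(\Gamma_n-\Gamma)=\tilde O_P(n^{-1/5}).
$$
The Hessian of $\Gamma$ is Lipschitz in this neighbourhood, and $\theta(w)$ is interior to the search set. Expanding the first-order condition gives first $\tilde\theta(w)-\theta(w)=\tilde O_P(n^{-2/5})$, and then, uniformly in $w$,
$$
\tilde\theta(w)-\theta(w)=D(w)^{-1}\int_{\mathcal X}\zeta(x)\{(\tilde m-m^\circ)(a_+,x)-(\tilde m-m^\circ)(a_-,x)\}\,dx+\tilde O_P(n^{-3/5}). \tag{9}
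$$

*Step 4: averaging.* By (7), for each $x$ the two maps $w\mapsto a_\pm(w,x)$ are strictly monotone, with absolute derivatives $1\pm\alpha'(w)\ge c$. Their ranges are disjoint. On these ranges define
$$
\gamma\{a_\pm(w,x),x\}=\pm\frac{[D(w)^{-1}\zeta(x)]_{1:k}}{(w_1-w_0)\{1\pm\alpha'(w)\}}, \tag{10}
$$
where $[\cdot]_{1:k}$ keeps the first $k$ coordinates. Set $\gamma=0$ elsewhere. The function $\gamma$ is bounded.

Average (9) over $w$ and change variables from $w$ to $a_\pm$. Since $b^3+J^{-s}=o(n^{-1/2})$,
$$
\tilde\beta-\beta_0=\iint\gamma\,(\tilde m-m^\circ)+o_P(n^{-1/2})=\iint(K_b^**\gamma)\,\mathsf e_n+o_P(n^{-1/2}).
$$
As $K^*_b*\gamma\to\gamma$ in $L^2$, (8) lets us replace $K_b^**\gamma$ by $\gamma$.

Define $\Pi$ as $\hat\Pi$ with $\Sigma$ in place of $\hat\Sigma$. Step 2 gives $\mathbb P_n(R|\hat\Pi\gamma-\Pi\gamma|^2)=o_P(1)$. Moreover, $\Pi\gamma$ is the $L^2(q^\circ)$ projection of $\gamma/q^\circ$ on the piecewise polynomials, so it converges to $\gamma/q^\circ$ in $L^2$. Computing conditional variances, we obtain
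$$
n^{1/2}(\tilde\beta-\beta_0)=n^{-1/2}\sum_iR_i\varepsilon_i^\circ\,(\gamma/q^\circ)(A_i,X_i)+o_P(1).
$$
The central limit theorem applies, with
$$
\Omega=\iint\frac{\gamma(a,x)\gamma(a,x)^T}{q^\circ(a,x)}\,\mathrm{var}(\tilde T\mid R=1,A=a,X=x)\,da\,dx. \tag{11}
$$
The conditional variance is positive by C2 and C6. Together with (10) and the linear independence of the components of $\zeta$, this makes $\Omega$ positive definite. The statement about regret follows from a second-order expansion of $M$ at its interior maximizer $\beta_0$. ∎

### A2. Proofs of the lemmas

Let $\xi\sim N(0,I_p)$ be independent of $X$, and write $h_1\xi$ for the coordinatewise product. Then $X+h_1\xi$ has density $f_h$, and $E_x$ is expectation given $X+h_1\xi=x$.

#### Proof of Lemma 1

We have $\mu_h=E_x\nu_h+\mathrm{cov}_x(q_h,\nu_h)/S$. For $j\le2$, the functions $\partial_z^jq_h$ and $\partial_z^j\nu_h$ are uniformly Lipschitz in the covariate. The covariance term and its first two $z$-derivatives are therefore at most $CE_x|X-x|^2$, which integrates against $f_h$ to $O(h^2)$.

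Up to an error that is negligible together with its first two derivatives, the first term contributes
$$
E\big[\nu_h\{\eta_\beta(X+h_1\xi),X\}\,I(|\xi|_\infty\le\log n)\big]
$$
to $M_h(\beta)$. By symmetry of $K$, $\partial_z^j(\nu_h-\mu)$ is $O(h^2)$ for $j\le1$ and $O(h)$ for $j=2$. Next expand $\partial_\beta^j\mu\{\eta_\beta(X+h_1\xi),X\}$ in $h_1\xi$. For $j\le1$ the linear term has mean zero and the remainder has mean $O(h^2)$. For $j=2$ the Lipschitz bound gives $O(h)$.

Thus $\partial^j(M_h-M)$ is uniformly $O(h^2)$ for $j\le1$ and $O(h)$ for $j=2$. By C1, $\beta_h\to\beta_0$, and $M_h$ is strongly concave on a fixed ball around $\beta_0$. Outside that ball, $M_h$ stays a fixed amount below its maximum. Since $\nabla^2M$ is Lipschitz, all the claims follow. ∎

#### Proof of Lemma 2

The integral of $\hat f$ outside $\mathcal X_n$ is negligible, and the ratio in $M_n$ is at most $\max_iR_i\hat Y_i=O_P(1)$. We may therefore restrict the integral defining $M_n$ to $\mathcal X_n$.

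For $x\in\mathcal X_n$, let $v_l\le\log n$ be the distance from $x_l$ to $[0,1]$ in units of $h_{1l}$. Integrating over the nearest part of $[0,1]$ of length $h_{1l}/\log n$ gives $f_h(x)\ge c\prod_l\{K(v_l)/\log n\}$. Hence $\pi_x(x')=\tilde O(1/|h_1|)$ for $x'\in\mathcal X$. It is negligible if $|x_l'-x_l|>2h_{1l}\log n$ for some $l$.

Define
$$
\hat S(z,x)=\mathbb P_n\{R\pi_x(X)K_h(Z-z)\},\qquad \hat B=\hat f/(f_h\hat S),
$$
$$
\hat W(z,x)=\mathbb P_n[R\{\mu(Z,X)-\mu_h(z,x)\}\pi_x(X)K_h(Z-z)].
$$
Then $E\hat S=S$ and $E\hat W=0$. Outside a set on which the kernels and their derivatives are negligible, $\mu(Z,X)-\mu_h(z,x)=\tilde O(h)$. Apply (T1) to the $z$-derivatives of $\hat S$ and $\hat W$ with $\varpi=|h_1|h$, and to $\hat f/f_h$ with $\varpi=|h_1|$. Since $S\ge c$ and $N\ge n^\epsilon$, we obtain for $j\le3$
$$
h^j\partial_z^j(\hat B-1/S)=\tilde O_P(N^{-1/2}),\qquad h^j\partial_z^j\hat W=\tilde O_P(hN^{-1/2}). \tag{12}
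$$

Define $\hat\omega_\beta$ as $\omega_\beta$ with $\hat B$ in place of $1/S$. The restricted criterion equals $\mathbb P_n(R\hat Y\hat\omega_\beta)$. We have $|K^{(j)}(v)|\le Ce^{-v^2/4}$, and $|\eta_\beta(x'+h_1\xi)-\eta_\beta(x')|\le Ch|\xi|$ on the range of integration. Put $e_\beta(z,x')=h^{-1}\exp[-c\{z-\eta_\beta(x')\}^2/h^2]$ with $c$ small. Then for $j\le3$,
$$
|h^j\partial_\beta^j\omega_\beta|\le Ce_\beta,\qquad |h^j\partial_\beta^j(\hat\omega_\beta-\omega_\beta)|\le\tilde O_P(N^{-1/2})\,e_\beta. \tag{13}
$$
Also $E(Re_\beta)\le C$, so (T1) gives $\sup_\beta\mathbb P_n(Re_\beta)=O_P(1)$.

Split $\hat Y=(\hat Y-Y)+\varepsilon+\mu(Z,X)$. Each bound below holds uniformly in $\beta$ after applying $h^j\partial_\beta^j$, for $j\le2$.

*Censoring weights.* Under C2 the Kaplan–Meier estimator is uniformly root-$n$ consistent on $[0,\tau]$. So $\max_iR_i|\hat Y_i-Y_i|=O_P(n^{-1/2})$, and by (13) this part contributes $O_P(n^{-1/2})$.

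*Noise.* The weights $\hat\omega_\beta$ depend only on the design, and $\mathbb P_n(Re_\beta^2)=O_P(1/h)$. Conditional Hoeffding bounds on a polynomial grid, with (13), give
$$
\mathbb P_n\{R\varepsilon(\hat\omega_\beta-\omega_\beta)\}=\tilde O_P\{(nhN)^{-1/2}\}.
$$

*Signal.* With integrals over $\mathcal X_n$ and functions evaluated at $\{\eta_\beta(x),x\}$,
$$
\mathbb P_n\{R\mu(Z,X)\hat\omega_\beta\}-M_h(\beta)=\int\mu_h(\hat f-f_h)+\int\frac{\hat Wf_h}{S}+\int\hat W(\hat B-1/S)f_h .
$$
The first term is a centred mean of bounded variables, so it is $\tilde O_P(n^{-1/2})$. The second is a centred mean with summands at most $\tilde O(h)Re_\beta$ plus a negligible amount. By (T1) it is $\tilde O_P\{h(nh)^{-1/2}\}$. The third is $\tilde O_P(h/N)$ by (12).

After multiplication by $(nh)^{1/2}$, the total remainder is $\tilde O_P\{h^{1/2}+N^{-1/2}+(nh^3)^{1/2}/N\}$. By C5,
$$
(nh^3)^{1/2}/N\le n^{-\epsilon}(nh^3)^{1/2}\delta_n=n^{-\epsilon}(1+\lambda h).
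$$
This proves the lemma. ∎

#### Proof of Lemma 3

By (13), for $j\le3$ the variable $\partial^jG_n(t)$ is a sum of independent centred terms bounded by $C(nh)^{-1/2}$, with total variance at most $C$. Bernstein's inequality on a polynomial grid gives the logarithmic bound in (a).

Rosenthal's inequality bounds the moments of order $k+1$ of these derivatives, uniformly in $t$ and $n$. By Sobolev embedding, the $C^2$ norm of $G_n$ on any unit cube meeting $\mathcal T_n$ has a uniformly bounded moment of order $k+1$. Since $\sum_{z\in\mathbb Z^k}(1+|z|)^{-k-1}<\infty$, Markov's inequality and a union bound prove the rest of (a). The $C^2$ bound also gives tightness in $C^1$ on balls.

For (b), let $\beta=\beta_h+ht$ and $\beta'=\beta_h+ht'$. Both are within $O(n^{-c})$ of $\beta_0$. Substitute $x=x'+h_1\xi$ in $\omega_\beta$. For $|\xi|_\infty\le\log n$,
$$
S\{\eta_\beta(x),x\}=q\{\eta_{\beta_0}(x'),x'\}+O(n^{-c}),\qquad \frac{\eta_\beta(x)-\eta_\beta(x')}{h}=\dot\psi_0(x')\sum_l\rho_l\beta_{0l}\xi_l+O(n^{-c}).
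$$
The remaining values of $\xi$ contribute negligibly. Convolving the normal densities gives, uniformly,
$$
\omega_\beta(z,x')=\frac{K_{h\varsigma(x')}\{z-\eta_\beta(x')\}}{q\{\eta_{\beta_0}(x'),x'\}}+O(n^{-c}/h).
$$
Insert this in the covariance $hE(R\sigma^2\omega_\beta\omega_{\beta'})$. By (13), the error terms contribute $O(n^{-c})$. Since $q\sigma^2$ is Lipschitz, integration in $z$ gives
$$
E\left[\frac{(\sigma^2/q)\{\eta_{\beta_0}(X),X\}}{2\sqrt\pi\,\varsigma(X)}\exp\left\{-\frac{\{\eta_\beta(X)-\eta_{\beta'}(X)\}^2}{4h^2\varsigma(X)^2}\right\}\right]+O(n^{-c}).
$$
By the mean value theorem, $\{\eta_\beta(x)-\eta_{\beta'}(x)\}/h=\{1+O(n^{-c})\}\dot\psi_0(x)\tilde x^T(t-t')$. Since $\sup_v|e^{-(1+\Delta)v^2}-e^{-v^2}|=O(|\Delta|)$ as $\Delta\to0$, part (b) follows.

Part (c) follows from (b), the Lindeberg theorem and tightness. ∎

#### Proof of Lemma 4

We first show that $r(t)\le C/|t|$. Write $t=(t_0,\dots,t_p)$. If $\max_{l\ge1}|t_l|\ge|t_0|/(2p)$, integrate (2) first over the covariate with the largest $|t_l|$. Otherwise $|\tilde x^Tt|\ge|t_0|/2$ throughout $\mathcal X$. Either case gives the bound.

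Thus (T4) applies to $\bar G=G/\sigma_0$, with $\bar\Lambda=\Lambda/\sigma_0^2$. Equation (3) says that
$$
L^k\Psi(u)=c_H:=(2\pi)^{-k/2}(\det H)^{1/2}.
$$
For fixed $y$, $\Psi(u+y/u)/\Psi(u)\to e^{-y}$. For large $u$ this ratio is at most $C_{y_0}e^{-y/2}$ for all $y\ge y_0$. Covering $LF$ by unit cubes and using the first part of (T4), we obtain for every closed set $F$
$$
\limsup\,\mathrm{pr}\{\mathcal M(F)>y\}\le C_y\int_Fe^{-z^THz/4}\,dz. \tag{14}
$$

Now take finitely many disjoint closed cubes $F_i$ and levels $y_i$. We claim that
$$
\mathrm{pr}\Big(\max_{LF_i}\bar G\le u+y_i/u\ \text{for all } i\Big)\to\exp\Big\{-c_H\sum_i\mathrm{vol}(F_i)e^{-y_i}\Big\}. \tag{15}
$$
The second part of (T4) gives each marginal limit. On these cubes $|\nabla\bar G|=O_P(\log^{1/2}L)$, and $u\asymp\log^{1/2}L$. Passing to $L^{-1}$-nets, with $O(L^{2k})$ points, therefore changes the maxima by $o_P(1/u)$. Covariances between different cubes are $O(1/L)$. By (T3), making the cubes independent changes the joint distribution function on the nets by $O(L^{-1/2}\log L)$. This proves (15).

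Given the orthant $F$, choose the cubes of small diameter, each inside $F$ or inside $F^c$, so that the integral in (14) over the closure of the uncovered set is arbitrarily small. On each cube, bound $z^THz/2$ by its minimum and its maximum, and apply (15). The upper and lower Riemann sums have the same limit, so
$$
\mathrm{pr}\{\mathcal M(F)\le y,\ \mathcal M(F^c)\le y'\}\to\exp\{-\nu(F)e^{-y}-\nu(F^c)e^{-y'}\}.
$$
By (14), restricting the suprema to a ball of diverging radius does not change this limit. ∎
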